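# A Universality Criterion for Non-Separable Regularized Least Squares with Scrambled or I.I.D. Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic error of convex regularized least squares is known for Gaussian and rotation-invariant sensing matrices. We study which other matrices share this behavior when the penalty is not separable, in the proportional regime with Gaussian noise and a delocalized signal. Take any matrix with a nonzero, compactly supported limiting spectrum, permute its columns at random and flip their signs at random. Consider all penalties that are the sum of an $\ell_1$-Lipschitz convex function and a positive weighted ridge term. We prove that the solution has the same asymptotic law as under a uniformly random rotation, for all these penalties, if and only if the matrix satisfies an explicit incoherence condition. Randomly subsampled Hadamard matrices and equiangular tight frames satisfy it. For matrices with i.i.d. symmetric columns, the Marchenko–Pastur law alone is necessary and sufficient for Gaussian behavior, with no assumption on moments or on dependence within a column. The limit is described by two scalar equations. For undersampled problems, they also give the risk of the generalized fused LASSO on bounded-degree graphs with a vanishing ridge term.

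## 1 Introduction

A structured vector $x_0\in\mathbb R^n$ is commonly estimated from $m$ linear observations by solving

$$\min_x\ \tfrac12\|y-Ax\|_2^2+f(x),\tag{1}$$

where $f$ is convex and

$$y=Ax_0+\nu,\qquad \nu\sim N(0,\sigma^2I_m).\tag{2}$$

We are interested in the solution $\hat x$ as $m/n\to\gamma\in(0,\infty)$.

Panahi and Hassibi [1] showed that, for a class of separable penalties, the Gaussian answer persists for other matrices with i.i.d. entries. They raised two further problems: to treat matrices with independent rows or columns, and to calculate the limit for non-separable penalties such as the generalized fused LASSO. In applications, dependence and non-separability often come together, as when an image is measured by a fast transform and reconstructed by total variation. There are then no independent entries to replace one at a time.

We consider *scrambled* matrices

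$$A=H\Pi,$$

where $H$ is arbitrary and $\Pi$ is an independent, uniformly random signed permutation matrix. This model covers fast transforms applied to a scrambled signal. It also covers every matrix with i.i.d. symmetric columns. Within it, we identify the universality class exactly.

### 1.1 Previous Work

Gaussian matrices are analyzed in [2, 3, 4]. Universality for independent entries is proved in [1, 5, 6, 7], with non-separable problems treated in [5, 7]. Independent rows are considered in [8, 9].

For rotation-invariant matrices, vector approximate message passing (VAMP) and its state evolution are developed in [10, 11]. They are extended to non-separable denoisers in [12] and applied to (1) in [13]. Our scalar equations are the fixed-point equations of that theory. What is new here is the set of matrices for which they hold.

Experiments have long suggested that structured matrices behave in the same way [14, 15]. The closest rigorous results are those of Dudeja, Lu and Sen [16, 17] and of Wang, Zhong and Fan [18]. They treat separable penalties or nonlinearities, and require centered powers of the Gram matrix to have entries of size $n^{-1/2+o(1)}$. A criterion for basis pursuit with fixed matrices is given in [19]. We remove separability and replace the entrywise bound by a condition that is also necessary. For quadratic penalties, the phenomenon is related to asymptotic freeness under random permutations [20, 21].

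## 2 Main Results

Write $\langle x,x'\rangle=x^Tx'/n$ and $\|x\|=\|x\|_2/\sqrt n$. We compare random vectors by

$$d(x,x')=\inf\ \mathbb E\min(1,\|x-x'\|),$$

where the infimum is over couplings. Closeness in $d$ controls every bounded Lipschitz statistic of the whole vector, whether separable or not. A sequence of vectors is *delocalized* if

$$\lim_{K\to\infty}\limsup_n\frac1n\sum_jx_j^2\,1\{|x_j|>K\}=0 .$$

The penalty $f$ is closed, proper and convex, and $\|x_0\|$ is bounded. Except in Theorem 3, we assume that the spectral distribution of $M=H^TH$ converges weakly to a compactly supported law $\mu\ne\delta_0$. Outlying eigenvalues of any size are allowed. If $H$ is random, assumptions on it are meant in probability.

**Definition 1.** Let $s(z)=\int(\lambda+z)^{-1}d\mu(\lambda)$. The matrix $H$ is *incoherent* if, for every $z>0$,

$$\frac1n\sum_{j,l}\Big[(M+zI)^{-1}-s(z)I\Big]_{jl}^4\to0 .$$

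The limit of (1) is a denoising problem. For $\rho,p>0$ and $g\sim N(0,I_n)$, set

$$x^*=\operatorname{prox}_{f/\rho}(x_0+pg)=\arg\min_x\ \frac\rho2\|x-x_0-pg\|_2^2+f(x),$$

$$\alpha=\lim_n\frac{\mathbb E\langle x^*,g\rangle}{p},\qquad e=\lim_n\mathbb E\|x^*-x_0\|^2.\tag{3}$$

With $D(\lambda)=\alpha\lambda+(1-\alpha)\rho$, the *essential equations* are

$$\int\frac{\lambda}{D}\,d\mu=1,\qquad p^2=(e-\alpha^2p^2)\int\frac{(\rho-\lambda)^2}{D^2}\,d\mu+\sigma^2\int\frac{\lambda}{D^2}\,d\mu .\tag{4}$$

**Theorem 1.** *Let $H$ be incoherent and $A=H\Pi$. Assume:*

- **(A1)** *Either $\|H\|_{op}$ is bounded, or $f$ is finite and its subgradients $\omega$ at $x$ satisfy $\|\omega\|\le L(1+\|x\|)$ for a constant $L$.*
- **(A2)** *For some $\rho,p>0$, the limits (3) exist, $\alpha<1$, and (4) holds.*
- **(A3)** *For this pair, $\mathbb Ex^*-x_0$ is delocalized.*

*Then the following hold.*

1. *If (1) has minimizers with $\|\hat x\|$ bounded in probability, then the optimal cost divided by $n$ is*
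$$\frac{\mathbb Ef(x^*)}n+\frac{\rho(e-\alpha p^2)+\sigma^2(\gamma-\alpha)}2+o_P(1).$$
2. *If, for a fixed $\kappa>0$, either $f$ is $\kappa$-strongly convex or $M\succeq\kappa I$, then $d(\hat x,x^*)\to0$. In particular, $\|\hat x-x_0\|^2\to e$ in probability.*

No separability, symmetry or smoothness of $f$ is assumed. For the next class, (A1)–(A3) hold automatically along subsequences when $\sigma>0$.

**Definition 2.** The pair $(f,x_0)$ is *regular* if $x_0$ is delocalized and

$$f(x)=f_0(x)+\tfrac12\sum_jd_jx_j^2,$$

where $f_0$ is convex, $|f_0(x)-f_0(x')|\le L\|x-x'\|_1$, and $\kappa\le d_j\le L$ for constants $\kappa,L>0$.

**Theorem 2.** *Let $\sigma>0$ and let $O$ be an independent Haar orthogonal matrix. The following are equivalent.*

1. *$H$ is incoherent.*
2. *For every regular $(f,x_0)$, the distance $d$ between the solutions for $H\Pi$ and for $HO$ tends to zero.*

For i.i.d. columns, Gaussian behavior can be read off the spectrum. Let $\mu_\gamma$ be the Marchenko–Pastur law, the limiting spectrum of $A^TA$ when the entries of $A$ are i.i.d. $N(0,1/m)$.

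**Theorem 3.** *Let $\sigma>0$. Let the columns of $A$ be i.i.d. copies of a vector $a\in\mathbb R^m$ having the same law as $-a$. This law may depend on $n$. The following are equivalent.*

1. *The spectral distribution of $A^TA$ converges to $\mu_\gamma$ in probability.*
2. *For every regular $(f,x_0)$, the distance $d$ between the solutions for $A$ and for an i.i.d. $N(0,1/m)$ matrix tends to zero.*

*When they hold, $A$ is incoherent.*

The proof shows that ridge regression with a linear term is a complete test. If such a matrix behaves like a Gaussian one for these quadratic problems, it does so for every regular penalty.

**Corollary 1.** *Let $A=H\Pi$ with $H$ incoherent, and let $\gamma<1$, $\sigma>0$ and $x_0$ be delocalized. Let $f$ be a norm with $c\|x\|_1\le f(x)\le L\|x\|_1$ for constants $c,L>0$. Suppose that the limits (3) exist for all $\rho,p$, as they always do along a subsequence. Then (4) has exactly one solution with $\alpha<1$. The estimate $\hat x_\kappa$ for the penalty $f+\frac\kappa2\|\cdot\|_2^2$ satisfies*

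$$\lim_{\kappa\downarrow0}\limsup_n d(\hat x_\kappa,x^*)=0 .$$

This covers the generalized fused LASSO penalty $\lambda_1\|x\|_1+\lambda_2\sum_{i\sim j}|x_i-x_j|$, with $\lambda_1>0$ and $\lambda_2\geq0$, on any graphs of bounded degree. All proofs are in the supplement.

## 3 Remarks

### 3.1 Evaluation of Asymptotic Values

For $\mu=\mu_\gamma$, equations (4) become

$$\rho=1-\alpha/\gamma,\qquad p^2=\sigma^2+e/\gamma .$$

For separable $f$ and $\beta=\rho p$, these are the stationarity conditions of the essential optimization in [1]. For a tight frame, meaning $HH^T=(n/m)I$, they become

$$\rho=\frac{\gamma-\alpha}{\gamma(1-\alpha)},\qquad p^2=\sigma^2+\frac{(1-\gamma)(e-\alpha^2p^2)}{\gamma(1-\alpha)^2}.$$

### 3.2 Structured and Heavy-tailed Matrices

The resolvent of a tight frame is affine in $M$, so incoherence reduces to $\sum_{j,l}(M-I)_{jl}^4=o(n)$. This holds for unit-norm tight frames whose coherence tends to zero at any rate. Examples are equiangular tight frames and random subsets of rows of a Hadamard matrix. It fails for low-pass Fourier sampling, where neighboring columns stay correlated.

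Theorem 3 includes symmetric i.i.d. entries of finite variance, such as the Student distribution tested numerically in [1]. It also includes dependent columns satisfying the conditions of [22], provided their law is symmetric.

### 3.3 Remarks on the Assumptions

Random signs without a permutation do not suffice for Theorem 1. For fixed $H$ and $\sigma=0$, the ridge estimate would take at most $2^n$ values. It could not then approach a nondegenerate isotropic Gaussian vector in $d$.

Part 2 of Theorem 1 is false without some curvature assumption. Take $\sigma>0$, $f=\frac12\sum_{j\le n/2}x_j^2$, and $H$ equal to the identity with $\lfloor\sqrt n\rfloor$ columns multiplied by $1/n$. Then (A1)–(A3) hold. With high probability a tiny column meets an unpenalized coordinate, and the error diverges.

## 4 Technical Discussion

### 4.1 An Overview of Approach

We construct an approximate stationary point of (1) that has the law of $x^*$.

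#### 4.1.1 A Stationary Iteration

We alternate between the proximal map and a function of $M$, as in VAMP [10, 11]. Following Bolthausen [23], we start at the fixed point of the variance recursion. Convexity makes successive iterates approach each other geometrically.

#### 4.1.2 Removing Non-Separability

This is the main new step. We quantize the vectors that pass through $\Pi$ and condition on them, in analogy with Gaussian conditioning [2, 23]. What remains of $\Pi$ is a uniform shuffle within finitely many classes of coordinates.

The matrix therefore sees the non-separable proximal map as a separable map with independent noise. The proximal map, in turn, sees the matrix as a source of independent quantized Gaussians.

#### 4.1.3 Separable Iterations Under Incoherence

It remains to analyze separable iterations. The results of [16, 17, 18] need stronger assumptions than Definition 1. We give a different proof by Gaussian integration by parts and Stein's method [24].

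#### 4.1.4 Final Step: Independent Columns

For i.i.d. columns, we bound the failure of incoherence by a functional of the spectrum alone. This functional vanishes at $\mu_\gamma$.

## 5 Conclusion

For scrambled matrices and regular penalties, incoherence is exactly the condition under which the spectrum determines the law of the solution through the rotation-invariant formula. For i.i.d. symmetric columns, a Marchenko–Pastur spectrum already forces this condition.

### 5.1 Future Research

We do not prove that the ridge term in Corollary 1 can be set to zero before $n\to\infty$. Rates of convergence, exact noiseless recovery and asymmetric columns are also not treated.

---

# Supplement

## S1 Definitions

If $H$ is random, we pass to almost surely convergent subsequences and condition on it. So we take $H$ deterministic. Constants $C$ do not depend on $n$, and $\circ$ is the entrywise product.

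Fix $\Lambda>\max\operatorname{supp}\mu$. If $\|M\|_{op}$ is bounded, take $\Lambda$ above its bound as well. Let $P$ be the spectral projection of $M$ on $[0,\Lambda]$. Then $P^\perp=I-P$ has rank $o(n)$.

**Definition 3.** A random $n\times n$ matrix $Y$ with $\|Y\|_{op}\le C$ is *small* if $\mathbb E\sum_{j,l}Y_{jl}^4=o(n)$. It is *negligible* if $\mathbb E\|Y\|_F^2=o(n)$.

Small matrices are closed under sums and under multiplication by bounded diagonal matrices. Negligible matrices are small, and stay negligible when multiplied by any bounded matrix.

If $H$ is incoherent, then

$$F(M)-\Big(\int F\,d\mu\Big)I\quad\text{is small for every bounded continuous }F.\tag{5}$$

Indeed, the functions $1/(\lambda+z)$ span a dense subspace of $C_0[0,\infty)$, and $\sum Y_{jl}^4\le n\|Y\|_{op}^4$. A general $F$ differs from an element of $C_0$ by a function vanishing on $\operatorname{supp}\mu$, which gives a negligible matrix.

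We use Gaussian concentration and two standard facts. Let $\xi,\xi'$ be independent standard Gaussian vectors and $\xi_\tau=\tau\xi+\sqrt{1-\tau^2}\,\xi'$. For smooth Lipschitz functions $a,b$ of $\xi$,

$$\operatorname{Cov}(a,b)=\int_0^1\mathbb E\,\nabla a(\xi_\tau)\cdot\nabla b(\xi)\,d\tau,\qquad \mathbb E(a-\mathbb Ea)^4\le C\,\mathbb E\|\nabla a\|_2^4 .\tag{6}$$

## S2 Proofs

### S2.1 Products of Matrices

A *word* is a product $W_1\Delta_1W_2\cdots\Delta_{k-1}W_k$ with $k\ge1$. The $W_i$ are deterministic and small. Each $\Delta_i=\operatorname{diag}(\delta_i(\xi))$ has uniformly bounded entries of mean zero. The map $\delta_i$ is smooth, with Euclidean Lipschitz constant at most $C$.

**Lemma 1.** *Every word $Y$ is small.*

*Proof.* We use induction on $k$, the case $k=1$ being given. Write $Y=L_i\Delta_iR_i$, where $L_i$ and $R_i$ are shorter words. The product rule gives

$$\|\nabla Y_{jl}\|_2^2\le C\sum_i\big[(L_i\circ L_i)(R_i\circ R_i)\big]_{jl}.$$

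Since $\|R_i\circ R_i\|_{op}\le\|R_i\|_{op}^2$, the inequality in (6) yields

$$\mathbb E\sum_{j,l}(Y_{jl}-\mathbb EY_{jl})^4\le C\sum_i\mathbb E\|L_i\circ L_i\|_F^2=o(n).$$

To bound the mean, write $R_1=B_i\Delta_iR_i$ for $i\ge2$, so that $B_i$ is a shorter word. Put $\Gamma_i=\nabla\delta_1(\xi_\tau)\nabla\delta_i(\xi)^T$, which has bounded operator norm. The identity in (6) gives

$$\mathbb EY=W_1\sum_{i\ge2}\int_0^1\mathbb E\big[(\Gamma_i\circ B_i)R_i\big]\,d\tau .$$

The sum of fourth powers of the entries of $\Gamma_i$ is $O(n)$, and $B_i$ is small. By Cauchy–Schwarz, $\mathbb E\|\Gamma_i\circ B_i\|_F^2=o(n)$ uniformly in $\tau$. Hence $\mathbb EY$ is negligible. ∎

### S2.2 Separable Iterations

A *program* is a fixed finite list of vectors $v^1,\dots,v^T\in\mathbb R^n$, together with centered jointly Gaussian scalars $V_1,\dots,V_T$. Each member is of one of two kinds.

- An *input* $v^t$ is a standard Gaussian vector, independent of the other inputs. Its scalar $V_t$ is standard and independent of all other $V_s$.
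- An *output* is $v^t=F_t(M)\psi_t(v^1,\dots,v^{t-1})$. Here $\psi_t$ acts row by row, and $F_t$ is bounded and continuous with $\int F_t\,d\mu=0$.

Each $\psi_t$ is a linear function plus a bounded function that is almost surely continuous at $(V_1,\dots,V_{t-1})$. We require $\Psi_t=\psi_t(V_1,\dots,V_{t-1})$ to have mean zero and to be uncorrelated with the scalars of earlier outputs. For two outputs, we define recursively

$$\mathbb EV_sV_t=\mathbb E\Psi_s\Psi_t\int F_sF_t\,d\mu .\tag{7}$$

**Lemma 2.** *If $H$ is incoherent, the empirical law of the rows $v_j=(v^1_j,\dots,v^T_j)$ converges in probability to the law of $V$, weakly and with second moments.*

*Proof.* **Step 1.** We first treat *smooth* programs. In these, each $\psi_t$ is instead a smooth function with bounded derivatives of every positive order. It satisfies $\mathbb E\Psi_t=0$, and $\mathbb E\,\partial_s\psi_t(V)=0$ for each output index $s$. All members are then Lipschitz functions of the inputs $\xi$.

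Inputs have depth zero. The depth of an output is one more than the largest depth of its arguments. We prove the following for all smooth programs at once, by induction on depth:

$$\frac1n\sum_j\big(\mathbb E\chi(v_j)-\mathbb E\chi(V)\big)^2\to0\quad\text{for every Lipschitz }\chi .\tag{8}$$

The induction hypothesis gives $\|\mathbb E\psi_t(v)\|\to0$, hence $\|\mathbb Ev^t\|\to0$. It also applies to $B=\operatorname{diag}\chi(v_j)$, where $\chi$ is a bounded smooth Lipschitz function of members of smaller depth. It shows that

$$B=\mathbb E\chi(V)\,I+(B-\mathbb EB)+\text{negligible}.\tag{9}$$

For $\chi=\partial_s\psi_t$ with $s$ an output index, the scalar in (9) is zero. By the chain rule, the Jacobian of an output with respect to an input is therefore a finite sum of terms $YB$, up to negligible matrices. Here $Y$ is a word and $B$ is diagonal as above.

Consider $\Gamma^{ts}=\nabla v^t(\xi_\tau)\nabla v^s(\xi)^T$. The two runs, on $\xi_\tau$ and on $\xi$, together form a smooth program with inputs $(\xi,\xi')$ and the same depth. So (9) also applies to products of diagonal factors from the two runs. For two outputs, the terms of $\Gamma^{ts}$ have the form

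$$W_1\Delta_1\cdots W_k\,(BB')\,W'_l\cdots\Delta'_1W'_1 .$$

Split $BB'$ by (9). Its centered part gives a word. Its scalar part brings $W_kW_l'$ together, and we split that product by (5). The small part gives a word, while the scalar part brings two diagonal factors together.

Continuing in this way, we end with a multiple of $I$ or a word multiplied by a diagonal matrix. By Lemma 1,

$$\Gamma^{ts}=c_{ts}(\tau)I+\text{small}.$$

If either index is an input, the same holds with $c_{ts}=1\{t=s\}$.

Put $\Sigma=\int_0^1c(\tau)\,d\tau$. By (6) and dominated convergence, there are $\epsilon_j\geq0$ with $n^{-1}\sum_j\epsilon_j\to0$ such that

$$\big\|\operatorname{Cov}(v_j,\chi(v_j))-\Sigma\,\mathbb E\nabla\chi(v_j)\big\|_2\le\epsilon_j\|\nabla\chi\|_\infty$$

for every smooth Lipschitz $\chi$. Linear $\chi$ identify $\Sigma$ as the limiting covariance. For complex exponentials, the inequality is an approximate differential equation for the characteristic function. Integrating it along rays shows that $v_j$ is asymptotically $N(0,\Sigma)$ for all but $o(n)$ indices.

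It remains to identify $\Sigma_{ts}$ for two outputs. Let $W=(F_tF_s)(M)-(\int F_tF_s\,d\mu)I$. Then

$$\mathbb E\langle v^t,v^s\rangle=\mathbb E\Psi_t\Psi_s\int F_tF_s\,d\mu+\mathbb E\langle\psi_t(v),W\psi_s(v)\rangle+o(1).$$

Here we used that the entries of $v-\mathbb Ev$ are uniformly sub-Gaussian. Let $J_t$ be the Jacobian of $\psi_t(v)$. By (6), the middle term equals

$$\frac1n\int_0^1\mathbb E\operatorname{tr}\big[J_t(\xi_\tau)^TWJ_s(\xi)\big]\,d\tau+o(1).$$

Up to negligible terms, each block of $J_t$ is a sum of terms $B$ or $\Delta YB$. So each product in the trace is a word between two diagonal matrices, and its trace is $o(n)$.

This proves that $\Sigma$ is given by (7), and (8) follows. Gaussian concentration gives the lemma for smooth programs.

**Step 2.** Any program can be approximated by smooth ones. By this we mean that the covariances are arbitrarily close, and so are the vectors in $\|\cdot\|$ with probability tending to one. Suppose this holds for the first $t-1$ members, so that the lemma holds for them.

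Choose $\psi'$, equal to the linear part of $\psi_t$ plus a $C_c^\infty$ function, within $\epsilon$ of $\psi_t$ in $L^2(V)$. Almost sure continuity gives $\|\psi'(v)-\psi_t(v)\|\le\epsilon+o_P(1)$. The projection of $\psi'(V)$ on the constants and the output scalars is

$$\mathbb E\psi'(V)+\sum_{s\text{ output}}\mathbb E[\partial_s\psi'(V)]\,V_s ,$$

and its norm is at most $\epsilon$.

Now approximate the earlier members with an accuracy chosen after $\psi'$. Subtract from $\psi'$ the displayed affine function, with coefficients computed under the approximating Gaussian law. These coefficients are continuous in the covariance. The result is a smooth output within $C\epsilon$ of $v^t$, which completes the induction. ∎

### S2.3 Passing Through the Permutation

**Lemma 3.** *Let $a^1,\dots,a^s$ and $c^1,\dots,c^{s-1}$ have entries in a fixed finite symmetric set. Let $\Pi$ be uniform on the nonempty set of signed permutations with $\Pi a^i=c^i$ for $i<s$. Suppose that the empirical law of the $2n$ rows $\pm(a^1_j,\dots,a^s_j)$ converges to $\pi$.*

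*Then $\Pi a^s$ can be coupled, with $o(n)$ expected disagreements, to a vector of independent entries with laws $\pi(\,\cdot\mid c^1_j,\dots,c^{s-1}_j)$. At rows of probability zero, we take this conditional law to be $\delta_0$.*

*Proof.* Group the indices by their row $(c^1_j,\dots,c_j^{s-1})$, up to sign. Classes of limiting mass zero contain $o(n)$ indices.

In any other class with a nonzero row $\pm c$, multiply each entry by the sign that turns its row into $c$. The entries of $\Pi a^s$ are then a uniform arrangement of a multiset whose frequencies tend to $\pi(\cdot\mid c)$. An i.i.d. sample from $\pi(\cdot\mid c)$ is also a uniform arrangement of its own multiset. The two multisets differ in $o(n)$ elements in expectation. Match their common elements and use the same arrangement for both.

For the zero row, apply this argument to absolute values and use common independent signs. ∎

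Assume now the hypotheses of Theorem 1. Define

$$u(r)=\operatorname{prox}_{f/\rho}(x_0+r)-x_0-\alpha r,\qquad W(\lambda)=\frac{\rho-\lambda}{D(\lambda)},\qquad N(\lambda)=\frac{\sqrt\lambda}{D(\lambda)},$$

with $W$ and $N$ held constant beyond $\Lambda$. Let $I_1=\int W^2d\mu$ and $I_2=\int N^2d\mu$.

On $[0,\Lambda]$ we have $1-(1-\alpha)W=\lambda/D$ and $1+\alpha W=\rho/D$. So the first equation in (4) says that $\int W\,d\mu=0$. Integrating the product of the two identities gives

$$\theta:=\alpha(1-\alpha)I_1=1-\rho I_2<1 .\tag{10}$$

The map $u$ is Lipschitz. Firm nonexpansiveness of the proximal map shows that corresponding increments $\delta r,\delta u$ satisfy

$$\|\delta u\|^2+(2\alpha-1)\langle\delta u,\delta r\rangle\le\alpha(1-\alpha)\|\delta r\|^2 .\tag{11}$$

By (3), $\mathbb E\langle u(pg),g\rangle\to0$ and $\mathbb E\|u(pg)\|^2\to e-\alpha^2p^2$. Finally, write $b=H^T\nu=\sigma M^{1/2}\xi^0$, where $\xi^0$ is standard Gaussian and independent of $\Pi$.

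**Proposition 1.** *There is a coupling of $g\sim N(0,I_n)$ with $(\Pi,\nu,\xi^0)$ such that, in probability,*

$$\|p\Pi g-W(M)\Pi u(pg)-\sigma N(M)\xi^0\|\to0,\tag{12}$$

$$\|P^\perp\Pi u(pg)\|\to0,\qquad\langle Pb,\Pi(x^*-x_0)\rangle\to\alpha\sigma^2 .\tag{13}$$

*Proof.* It suffices to show that, for each accuracy, every subsequence has a further subsequence along which that accuracy is attained.

Fix a number of rounds $T$ and a mesh $h>0$. A *quantizer* $Q$ is an odd step function with finitely many steps and

$$|Q(x)-x|\le h+|x|\,1\{|x|>1/h\}.$$

At each use, we choose its jumps to avoid the atoms of the relevant limit law. We keep the letter $Q$ for all these choices.

**Step 1: the construction.** Start with $r^1=p\xi^1$ for a new input $\xi^1$. We build two families of vectors with the following properties.

- The $r^t$ are linear combinations of members of a program, with scalars $Z_t$. The vector $\tilde u^t$ is a row-wise function of $Qr^1,\dots,Qr^t$ and further inputs $\eta^1,\dots,\eta^t$. Its scalar is denoted $U_t$. The scalars of the $\eta$'s are independent of the $Z$'s.
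- The vectors $\bar g^1,\dots,\bar g^t$ have i.i.d. rows with law $(QZ_1,\dots,QZ_t)$, and $\bar u^t=Qu(\bar g^t)$.
- Outside $o_P(n)$ entries, $\Pi\bar g^t=Qr^t$ and $\Pi\bar u^t=\tilde u^t$.

The only information revealed about $\Pi$ is the image of an already constructed vector under $\Pi$ or $\Pi^T$. Every coupled vector is sampled from its conditional law given this information, using new randomness. Hence, given the past, $\Pi$ is always uniform subject to the revealed constraints.

Round $t$ has three parts.

(a) Reveal $\Pi^TQr^t$. By Lemma 2, the joint empirical law of $Qr^{\le t},\tilde u^{<t}$ converges to that of $(QZ_{\le t},U_{<t})$, which is symmetric. In this law, $QZ_t$ is conditionally independent of $U_{<t}$ given $QZ_{<t}$.

Apply Lemma 3 to $\Pi^T$. It couples the revealed vector to $\bar g^t$, whose entries, given the past, are independent with the laws of $QZ_t$ given $QZ_{<t}=\bar g^{<t}_j$. Using the coupled past in place of the revealed past affects only $o_P(n)$ entries.

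(b) Consider an empirical average of a Lipschitz function of the rows of $\bar g^{\le t}$ and $u(\bar g^1),\dots,u(\bar g^t)$. Changing $\epsilon n$ of the bounded independent rows of $\bar g^{\le t}$ changes it by $O(\sqrt\epsilon)$. By concentration of product measures in Hamming distance, it is within $o_P(1)$ of a deterministic number.

Second moments are bounded. So along a subsequence, this empirical law has a deterministic limit in probability. The same then holds for the symmetrized empirical law of $(\bar g^{\le t},\bar u^{\le t})$. Call its limit $\pi_t$.

Reveal $\Pi\bar u^t$. Lemma 3 couples it to $\tilde u^t$, whose entries are conditionally independent with laws $\pi_t(\cdot\mid Qr_j^{\le t},\tilde u_j^{<t})$. Represent these draws by thresholding a Gaussian vector $\eta^t$, which is independent of the past. Then $(QZ_{\le t},U_{\le t})$ has law $\pi_t$. In particular, $\mathbb EU_t=0$.

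(c) Let $\sum_{s\le t}k_{ts}Z_s$ be the projection of $U_t$ on the span of $Z_1,\dots,Z_t$. Put

$$\psi^t=\tilde u^t-\sum_{s\le t}k_{ts}r^s,\qquad r^{t+1}=W(M)\psi^t+\sigma N(M)\xi^0 .$$

The vector $N(M)\xi^0$ is an output plus a multiple of $\xi^0$. The scalar $\Psi_t$ of $\psi^t$ depends only on $Z_{\le t}$ and the $\eta$'s, and is orthogonal to $Z_{\le t}$. By Gaussian regression, it is orthogonal to all output scalars and to the scalar of $\xi^0$. Thus the program can be extended, and (7) gives

$$\mathbb EZ_{s+1}Z_{t+1}=I_1\,\mathbb E\Psi_s\Psi_t+\sigma^2I_2 .\tag{14}$$

**Step 2: the covariances.** Write $o_h(1)$ for errors that vanish when $n\to\infty$ and then $h\to0$, with $T$ fixed. By conditional sampling in each row, construct $g^1,\dots,g^T$ with i.i.d. rows of law $(Z_1,\dots,Z_T)$ and with $Qg^t=\bar g^t$.

We claim that $\mathbb EZ_t^2=p^2+o_h(1)$. This is true for $t=1$. Suppose it holds up to $t$.

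The entries of $u(pg)-\mathbb Eu(pg)$ are uniformly sub-Gaussian, and $\mathbb Eu(pg)$ is delocalized by (A3). Also $\|Qv-v\|\le h+2\|(|v|-1/(2h))_+\|$, and this bound is Lipschitz in $v$. Therefore

$$\mathbb E\|\bar u^t-u(g^t)\|^2=o_h(1).\tag{15}$$

Let $Y=\sum_{s\le t}c_sZ_s$ have variance one. The variable $U_t$ is conditionally independent of $Z_{\le t}$ given $QZ_{\le t}$, and $\mathbb E[Y\mid QZ_{\le t}]$ is an odd function. Hence

$$\mathbb EU_tY=\lim_n\mathbb E\Big\langle\bar u^t,\sum_sc_sg^s\Big\rangle .$$

By (15) and Gaussian regression on $g^t$, this equals

$$\frac{\mathbb EYZ_t}{\mathbb EZ_t^2}\,\mathbb E\langle u(g^t),g^t\rangle+o_h(1)=o_h(1),$$

uniformly in $Y$. Consequently $\mathbb E(\Psi_t-U_t)^2=o_h(1)$. Equations (14) and (4) now give

$$\mathbb EZ_{t+1}^2=I_1(e-\alpha^2p^2)+\sigma^2I_2+o_h(1)=p^2+o_h(1),$$

which proves the claim.

The same regression shows that $\mathbb E\langle u(g^t),g^s\rangle=o_h(1)$ for all $s,t$. Combining (11), (14) and (15),

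$$\mathbb E(Z_{t+2}-Z_{t+1})^2\le\theta\,\mathbb E(Z_{t+1}-Z_t)^2+o_h(1).$$

Thus $\mathbb E(Z_{T+1}-Z_T)^2\le4p^2\theta^{T-1}+o_h(1)$.

**Step 3: the conclusion.** Take $g=g^T/(\mathbb EZ_T^2)^{1/2}$, which is exactly standard Gaussian. Choose $T$ large and then $h$ small. With arbitrarily high probability, $p\Pi g$ is arbitrarily close to $r^{T+1}$, and $\Pi u(pg)$ to $\psi^T$. This gives (12).

Let $F$ be bounded and continuous, zero on $\operatorname{supp}\mu$ and one on $[\Lambda,\infty)$. Adding the output $F(M)\psi^T$ to the program shows that $\|P^\perp\psi^T\|\to0$.

Finally, $Pb$ is within $o_P(1)$ of $\sigma\min(M,\Lambda)^{1/2}\xi^0$, which is an output plus a multiple of $\xi^0$. Its inner product with $\psi^T$ tends to zero. Its inner product with $r^{T+1}$ tends to $\sigma^2\int(\lambda/D)\,d\mu=\sigma^2$. Since $x^*-x_0=u(pg)+\alpha pg$, (13) follows. ∎

### S2.4 Proof of Theorem 1

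Use the coupling of Proposition 1. Put $w=x^*-x_0$ and $\omega=\rho(pg-w)\in\partial f(x^*)$. Multiplying (12) by the bounded matrix $D(M)P$ gives

$$\|P(M\Pi w-b+\Pi\omega)\|\to0 .$$

By (12) and (13), both $\|P^\perp\Pi w\|$ and $\|P^\perp\Pi\omega\|$ tend to zero. Define

$$\tilde x=x_0+\Pi^T\big(P\Pi w+M^{-1}P^\perp b\big),$$

where the inverse acts on the range of $P^\perp$. Since $\|P^\perp\xi^0\|\to0$, we obtain, in probability,

$$\|\tilde x-x^*\|\to0,\quad\|A^T(A\tilde x-y)+\omega\|\to0,\quad\tfrac1n\nu^TA(\tilde x-x_0)\to\alpha\sigma^2.\tag{16}$$

Gaussian concentration gives $\langle\omega,w\rangle\to\rho(\alpha p^2-e)$. Expanding the square and using (16),

$$\tfrac1n\|y-A\tilde x\|_2^2\to\rho(e-\alpha p^2)+\sigma^2(\gamma-\alpha).\tag{17}$$

We also have $f(\tilde x)-f(x^*)=o_P(n)$. In the first case of (A1), this holds because $\tilde x=x^*$. In the second, it follows from the subgradient bound.

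Let $J$ be the objective in (1) divided by $n$, and let $\kappa\ge0$ be a strong convexity modulus of $f$. Expand the quadratic term at $\tilde x$ and use the subgradient inequality at $x^*$. For some $\epsilon_n=o_P(1)$ and all $x$,

$$J(x)\ge J(\tilde x)-\epsilon_n(1+\|x-\tilde x\|)+\frac{\|A(x-\tilde x)\|_2^2}{2n}+\frac\kappa2\|x-x^*\|^2 .\tag{18}$$

Taking $x=\hat x$ proves part 2. It also shows that $J(\hat x)=J(\tilde x)+o_P(1)$ in part 1.

Finally, $f(x^*)$ is the Moreau envelope at $x_0+pg$ minus $\frac\rho2\|w-pg\|_2^2$. Each of these terms has variance $O(n)$ by the Gaussian Poincaré inequality. Together with (17), this proves part 1. ∎

### S2.5 Proof of Theorem 2

**Lemma 4.** *If $(f,x_0)$ is regular and $\sigma>0$, every subsequence has a further subsequence satisfying (A1)–(A3), with $\rho\le\Lambda$.*

*Proof.* (A1) is immediate. The optimality condition for the proximal map gives

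$$|x_j^*|\le|x_{0j}|+p|g_j|+L/\rho,$$

so (A3) holds for all $\rho,p$.

The map $(\rho,p)\mapsto x^*$ is locally Lipschitz in mean square, uniformly in $n$. This follows from nonexpansiveness and the standard bound

$$\|\operatorname{prox}_{f/\rho}v-\operatorname{prox}_{f/\rho'}v\|\le|1-\rho/\rho'|\,\|v-\operatorname{prox}_{f/\rho}v\| .$$

By Arzelà–Ascoli, the limits (3) exist and are continuous along a subsequence. Strong convexity gives $0\le\alpha\le\rho/(\rho+\kappa)$. Applying (11) to the points $pg$ and $0$ gives

$$\sqrt{e-\alpha^2p^2}\le p\sqrt{\alpha(1-\alpha)}+\limsup_n\|u(0)\| .\tag{19}$$

Let $F_1=1-\int(\lambda/D)\,d\mu$. It is nonnegative at $\rho=\Lambda$. Since $D\le\rho(1+\Lambda/\kappa)$ on $\operatorname{supp}\mu$, it is negative at some small $\rho_0$, for every $p$.

For $\rho\in[\rho_0,\Lambda]$, the integrals $I_1,I_2$ are bounded and $I_2$ is bounded away from zero. Choose $\theta_0\in(0,1)$ with $1-\rho I_2\le\theta_0$ throughout, and set

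$$F_2=p^2-\sigma^2I_2-(e-\alpha^2p^2)\min\Big\{I_1,\frac{\theta_0}{\alpha(1-\alpha)}\Big\}.$$

This continuous function is negative for small $p$. By (19), it is positive for large $p$. Both statements are uniform in $\rho$.

The Poincaré–Miranda theorem gives a common zero of $F_1$ and $F_2$. By (10), the minimum at that point equals $I_1$, so (4) holds. ∎

**Sufficiency.** Suppose $H$ is incoherent. The matrix $HO$ has the same spectrum and the same law as $HO\Pi$. It is incoherent, because the centered entries of $O^TGO$ have fourth moments $O(n^{-2})$ for any bounded $G$.

By Lemma 4 and Theorem 1, every subsequence has a further subsequence along which both solutions approach the same $x^*$. This proves statement 2.

**Necessity.** Fix $z>0$ and $|t|<z$. For $q,\zeta\in\{\pm1\}^n$, let $K=\operatorname{diag}(q)$ and take

$$x_0=0,\qquad f(x)=\tfrac12x^T(zI+tK)x-\zeta^Tx .$$

This pair is regular, and its solution is

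$$\hat x=(A^TA+zI+tK)^{-1}(\zeta+A^T\nu).$$

Whatever $A$ is, $\|\hat x\|\le C(1+\|\nu\|_2/\sqrt n)$. So statement 2 implies that $\mathbb E\langle K\zeta,\hat x\rangle$ is asymptotically the same for the two matrices. This holds for all sequences $q,\zeta$, hence uniformly in them.

Averaging over independent uniform $q$ and $\zeta$, the same is true of

$$\tfrac1n\,\mathbb E\operatorname{tr}K(A^TA+zI+tK)^{-1}.$$

These functions are analytic and locally uniformly bounded on $|t|<z$. By Vitali's theorem, their Taylor coefficients also agree asymptotically.

Let $G=(M+zI)^{-1}$. The permutation is absorbed into $q$. It follows that $n^{-1}\mathbb E\operatorname{tr}(KG)^k$ changes by $o(1)$ when $G$ is replaced by $O^TGO$.

For $k=2$, this gives $n^{-1}\sum_jG_{jj}^2\to s(z)^2$. Since $n^{-1}\operatorname{tr}G\to s(z)$, the diagonal of $G$ converges to $s(z)$ in mean square.

For $k=4$,

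$$\mathbb E\operatorname{tr}(KG)^4=2\sum_{j,l}G_{jj}G_{ll}G_{jl}^2+\sum_{j\ne l}G_{jl}^4-\sum_jG_{jj}^4 .$$

The first term is $2s(z)^2\operatorname{tr}G^2+o(n)$, and the last sum is $ns(z)^4+o(n)$. The same holds for $O^TGO$, whose middle sum is $o(n)$. Hence $\sum_{j\ne l}G_{jl}^4=o(n)$, and $H$ is incoherent. ∎

### S2.6 Proof of Theorem 3

**Step 1.** Assume statement 1 and fix $z>0$. Denote the columns by $a_j$, and define

$$X=z(A^TA+zI)^{-1},\qquad R=\Big(\sum_{j\ge3}a_ja_j^T+zI\Big)^{-1},\qquad Y_{ij}=a_i^TRa_j\quad(i,j\le2).$$

By the Schur complement formula, the leading $2\times2$ block of $X$ is $(I+Y)^{-1}$. Put $c_i=R^{1/2}a_i/(1+Y_{ii})$. Inverting this block gives

$$c_1^Tc_2=-X_{12}\Big(1-\frac{X_{12}^2}{X_{11}X_{22}}\Big).$$

Since $0\prec X\preceq I$, it follows that $(c_1^Tc_2)^2\le X_{12}^2-X_{12}^4$.

Given $R$, the vectors $c_1,c_2$ are bounded and i.i.d. With $S=\mathbb E[c_1c_1^T\mid R]$, Cauchy–Schwarz yields

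$$\mathbb E(c_1^Tc_2)^2=\mathbb E\operatorname{tr}S^2\ge\frac{(\mathbb E\operatorname{tr}SR)^2}{\mathbb E\operatorname{tr}R^2}.$$

By exchangeability, $n^{-1}\mathbb E\operatorname{tr}X^2=\mathbb EX_{11}^2+(n-1)\mathbb EX_{12}^2$. We conclude that

$$\operatorname{Var}X_{11}+(n-1)\mathbb EX_{12}^4\le\frac{\mathbb E\operatorname{tr}X^2}n-(\mathbb EX_{11})^2-\frac{(n-1)(\mathbb E\operatorname{tr}SR)^2}{\mathbb E\operatorname{tr}R^2}.\tag{20}$$

**Step 2.** The limit of the right side depends only on the spectrum. Indeed,

$$\mathbb E\operatorname{tr}SR=\mathbb E\frac{a_1^TR^2a_1}{(1+Y_{11})^2}=\frac d{dz}\,\mathbb E\frac1{1+Y_{11}},$$

and $1/(1+Y_{11})$ is the entry $X_{11}$ for the matrix with column 2 deleted. Deleting columns in bounded number does not change the limiting spectrum. So $\mathbb E\operatorname{tr}SR\to(zs)'$, and the right side of (20) tends to

$$-z^2s'-(zs)^2-\frac{((zs)')^2}{-s'+(\gamma-1)/z^2}.\tag{21}$$

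For $\mu_\gamma$, the function $\ell=1-zs$ satisfies $\gamma z\ell=(\gamma-\ell)(1-\ell)$. Hence

$$s+\frac{\gamma-1}z=\frac{\gamma\ell}{1-\ell},\qquad \ell'=-\frac{\gamma\ell^2}{\gamma-\ell^2}.$$

Substituting, (21) equals

$$\ell(1-\ell)+\ell'\Big(z+\frac{(1-\ell)^2}\gamma\Big)=\ell(1-\ell)+\ell'\,\frac{(1-\ell)(\gamma-\ell^2)}{\gamma\ell}=0 .$$

By (20), $A$ is incoherent. It has the same law as $A\Pi$, and both facts also hold for the Gaussian matrix. Lemma 4 and Theorem 1 give statement 2.

**Step 3.** Assume statement 2. Use the penalty $\frac z2\|x\|_2^2-\zeta^Tx$ and average $\langle\zeta,\hat x\rangle$ over $\zeta$, as in S2.5. This shows that $n^{-1}\mathbb E\operatorname{tr}(A^TA+zI)^{-1}$ converges to the transform of $\mu_\gamma$ for each $z>0$.

Replacing one column changes the normalized trace by $O(1/n)$, so its variance tends to zero. Convergence of these transforms implies statement 1. ∎

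### S2.7 Proof of Corollary 1

The first two paragraphs of the proof of Lemma 4 give (A1), (A3) and continuity of the limits (3) without using strong convexity.

**Step 1: compactness.** For each $\kappa\in(0,1]$, take any subsequential solution $(\rho,p,\alpha)$ supplied by Lemma 4 for $f_\kappa=f+\frac\kappa2\|\cdot\|_2^2$. Let $x^*$ denote its denoiser. All bounds below are uniform in $\kappa$ and hold in the limit $n\to\infty$.

We have $\rho\le\Lambda$ and $p^2\ge\sigma^2\Lambda^{-2}\int\lambda\,d\mu>0$. The first equation in (4) gives

$$\alpha=\int\frac{\alpha\lambda}D\,d\mu\le\mu((0,\infty))\le\gamma<1,\qquad\alpha\Lambda+\rho\ge\int\lambda\,d\mu .\tag{22}$$

By part 1 of Theorem 1, $\mathbb Ef(x^*)/n\le C$, since the optimal cost is at most the cost at $x_0$. Comparing with zero in the proximal problem also gives $\mathbb Ef(x^*)/n\le C\rho p^2$. Therefore

$$\frac{\mathbb E\|x^*\|_1}{np}\le C\min(1/p,\rho p).$$

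Moreover, $\mathbb E\|x^*/p\|^2\le C$. Truncating the entries of $g$ now shows that $\alpha\to0$ whenever $\rho\to0$ or $p\to\infty$.

By (22), $\rho$ stays away from zero, so $I_1$ and $I_2$ are bounded. If $p\to\infty$, then (19) and (4) give $p^2=o(p^2)$, which is impossible. The solutions thus lie in a compact subset of $(0,\infty)^2$.

Since $\|\operatorname{prox}_{f_\kappa/\rho}v-\operatorname{prox}_{f/\rho}v\|\le(\kappa/\rho)\|v\|$, every limit point as $\kappa\downarrow0$ solves (4) for $f$, with $\alpha\le\gamma$.

**Step 2: uniqueness.** Given two solutions for $f$, construct their points $\tilde x,\tilde x'$ for the same data $(A,\nu)$. Applying (18) in both directions gives $\|A(\tilde x-\tilde x')\|_2^2=o_P(n)$.

By the last limit in (16), the solutions have the same $\alpha$. The first equation in (4) is strictly monotone in $\rho$ for fixed $\alpha$, so they have the same $\rho$. By (17), they have the same value of $e-\alpha p^2$. By (4) and (10),

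$$e-\alpha p^2=\rho I_2(e-\alpha^2p^2)-\alpha(1-\alpha)\sigma^2I_2 .$$

Hence they have the same $e-\alpha^2p^2$, and (4) gives the same $p$.

All the solutions in Step 1 therefore converge to this unique solution as $\kappa\downarrow0$. Part 2 of Theorem 1, applied to $f_\kappa$, and continuity of the proximal map complete the proof. ∎
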